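\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cpw}{C_{\mathrm{pw}}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{On the Uncomputability of the Perfect Secrecy Capacity of Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under weak or strong secrecy, the capacity of a discrete memoryless wiretap channel has a single-letter formula. We prove that under perfect secrecy and vanishing error probability, no algorithm approximates the capacity within any fixed additive error, given the finite alphabets and the rational transition probabilities. This holds for degraded channels, and it remains true when perfect secrecy is relaxed to sublinear pointwise leakage.
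\end{abstract}

\section{Introduction}

Shannon called a system perfectly secret if the eavesdropper's observation is exactly independent of the message \cite{shannon}. Wyner's wiretap channel \cite{wyner} came with a milder requirement, weak secrecy, under which only the leakage per channel use has to vanish. Strong secrecy lies between the two and asks for the total leakage to vanish. Csisz\'ar and K\"orner found the weak secrecy capacity of every discrete memoryless wiretap channel \cite{ck}. Since the milder metrics serve as substitutes for Shannon's, it is important to know how much of the theory depends on the substitution.

The step from weak to strong secrecy is free for wiretap channels and key agreement \cite{csiszar,mw}; see \cite{jh} for networks. Mojahedian, Gohari and Aref \cite{mga} studied both steps for wireline networks. They obtain strong secrecy by repeating a given code and adding an outer code. For linear codes they also obtain perfect secrecy and zero error, and they conjecture the same for non-linear codes. A fixed randomized code, used repeatedly between a source and a sink, is a memoryless wiretap channel. Their method therefore leads to a basic question: what rate can an outer code achieve on such a channel with exactly zero leakage? For a single sample from a prescribed source, exact independence has been studied under the name of perfect privacy \cite{cmm,rg}. To our knowledge, the capacity question has remained open.

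Some capacity problems are known to have no algorithmic solution. Examples involve channels with memory \cite{ep}, network coding \cite{li}, Gaussian relay networks \cite{wyd} and quantum channels \cite{xiao}; further multi-user examples are reviewed in \cite{wyd}. The closest of these in method is the work of Xiao \cite{xiao}. It starts from tests on finite permutations and uses sampled outputs and the fourth-order term of the binary entropy. These three ingredients appear here too.

\textbf{Our contribution:}
We show that the perfect secrecy capacity of a classical memoryless wiretap channel, with one message, one receiver, one eavesdropper and vanishing error probability, cannot be approximated by an algorithm within any fixed additive error (Theorem~\ref{thm:main}). The alphabets are part of the input. Consequently no computable formula can replace that of Csisz\'ar and K\"orner, and no computable function of the channel bounds the number of letters that must be optimized jointly. The result holds for degraded channels. It also covers pointwise metrics such as local differential privacy.

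For comparison, Theorem~\ref{thm:easy} records that positivity of this capacity is a single-letter question. So is its equality with the weak secrecy capacity, provided the eavesdropper's transition probabilities are positive. The conjecture of \cite{mga} itself allows the operations of all nodes to be redesigned, and we neither prove nor refute it.

\textbf{Notation:}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\one[\cdot]$ is an indicator. We write $|v|$ for the Euclidean norm, $\|U\|=(\E|U|^2)^{1/2}$ for a random vector $U$, and $\preceq$ for the positive semidefinite order. Every constant implied by $O(\cdot)$ is computable from the parameters on which it depends.

\section{Definitions}

A wiretap channel $W(y,z|x)$ has finite alphabets and is used memorylessly. The receiver observes $Y$ and the eavesdropper observes $Z$. We regard the marginal channels $W_Y,W_Z$ as linear maps on $\mathbb R^{\mathcal X}$. The channel is \emph{rational} if its entries are, and \emph{degraded} if $X-Y-Z$ is a Markov chain. A code maps a uniform message $M$ to $X^n$ using unlimited private randomness. There is no shared key and no feedback.

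\underline{Decoding condition:}

The average error probability in recovering $M$ from $Y^n$ tends to zero.

\underline{Secrecy conditions:}
\begin{itemize}
\item[--] Perfect secrecy: $M$ and $Z^n$ are independent. The capacity is denoted by $C_0$.
\item[--] Pointwise secrecy: the pointwise leakage
\[
\Lambda=\max_{m,\ z^n:P(z^n)>0}\log\frac{P(z^n|m)}{P(z^n)}
\]
is $o(n)$; see \cite{pml} for this leakage measure. The capacity is denoted by $\Cpw$.
\item[--] Weak and strong secrecy: $I(M;Z^n)$ is $o(n)$ and $o(1)$, respectively. In both cases \cite{ck,csiszar} the capacity is
\begin{equation}\label{eq:ck}
C_s=\max_{V-X-(Y,Z)}\bigl[I(V;Y)-I(V;Z)\bigr].
\end{equation}
The alphabet of $V$ can be bounded in terms of $|\mathcal X|$, so $C_s$ is computable.
\end{itemize}
Since $I(M;Z^n)\le\Lambda$, we have $C_0\le \Cpw\le C_s$.

\begin{remark}
Local differential privacy requires $P(z^n|m)\le e^{\epsilon}P(z^n|m')$ for all $m,m',z^n$. For any fixed $\epsilon\ge0$, the corresponding capacity lies between $C_0$ and $\Cpw$.
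\end{remark}

\section{Main Results}

\subsection{Results on positivity and equivalency}

Let $C^{(n)}$ be the maximum of $\frac1nI(V;Y^n)$ over $V-X^n-(Y^n,Z^n)$ with $V$ independent of $Z^n$. By Carath\'eodory's theorem, $|\mathcal X|^n+1$ values of $V$ suffice. Part (b) below is the channel form of the null-space criterion for perfect privacy \cite{cmm,rg}.

\begin{theorem}\label{thm:easy}
For every wiretap channel:
\begin{itemize}
\item[(a)] $C_0=\sup_nC^{(n)}$.
\item[(b)] $C_0>0$ if and only if $\ker W_Z\not\subseteq\ker W_Y$.
\item[(c)] If all entries of $W_Z$ are positive, then $C_0=C_s$ if and only if $C^{(1)}=C_s$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For the converse, take $V=M$ and use Fano's inequality. For achievability, use an ordinary code for the channel from $V$ to $Y^n$. All codewords give the eavesdropper the same distribution.

(b) The entries of any $v\in\ker W_Z\setminus\ker W_Y$ sum to zero. Adding a small multiple of $\pm v$ to the uniform input gives a binary $V$ showing that $C^{(1)}>0$. If there is no such $v$, then $W_Y=GW_Z$ for some matrix $G$. Hence $P_{Y^n|m}=G^{\otimes n}P_{Z^n|m}$ does not depend on $m$.

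(c) Write $W_Z=(1-\lambda)W'+\lambda\cdot\mathrm{uniform}$, where $0<\lambda<1$ and $W'$ is a channel with output $Z'$. The channel from $Z'$ to $Z$ is an invertible matrix, so perfect secrecy against $Z$ implies perfect secrecy against $Z'$. Also $I(V;Z)\le(1-\lambda)I(V;Z')$ by convexity. By \eqref{eq:ck} for $W'$, some $V$ satisfies $C_0\le I(V;Y)-I(V;Z)/(1-\lambda)$. If $C_0=C_s$, comparison with \eqref{eq:ck} gives $I(V;Z)=0$ and $I(V;Y)=C_s$. The other direction follows from (a).
\end{proof}

\subsection{Result on the value of the capacity}

\begin{theorem}[Uncomputability]\label{thm:main}
Fix $L>0$. No algorithm takes an arbitrary rational degraded wiretap channel, with all entries of $W_Z$ positive, and returns a rational number in $[C_0-L,\ \Cpw+L]$. In particular, neither $C_0$, nor $\Cpw$, nor any capacity between them can be approximated within $L$ by an algorithm.
\end{theorem}

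The proof uses four lemmas. They are stated below and proved in the appendices.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}.}

\textbf{High level structure of the proof:}
Let $\mathcal E$ be a finite set, and let $\mathsf F_r$ be the set of reduced words of length at most $r\ge1$ in the free group on $\mathcal E$. A \emph{subgroup test} assigns a rational score in $[0,1]$ to each subset of $\mathsf F_r$. The value of an action of the free group on a finite set is the average, over its points $x$, of the score of $\{w\in\mathsf F_r:wx=x\}$. The \emph{sofic value} $\val^*$ is the supremum over all finite actions. We use the following theorem of Bowen, Chapman, Lubotzky and Vidick \cite{bclv,bcv}:
\begin{quote}
\emph{No algorithm, given a subgroup test and a rational $\delta>0$, approximates $\val^*$ within $\delta$.}
\end{quote}
We translate a test into a problem of gluing tiles. We then build channels whose capacity is large if the tiles can be glued almost perfectly, and smaller if they cannot.

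\textbf{Some definitions:}
A \emph{tile system} consists of the following finite data.
\begin{itemize}
\item A set of \emph{roles}, partitioned into \emph{templates}. Certain templates of size two are called edge templates.
\item A set of \emph{tile types}. Each type has a nonempty set of \emph{ports}, and each port has a role. Different ports of one type belong to different templates.
\item For each type, a set of \emph{links}. A link is a pair of its ports, exactly one of which belongs to an edge template.
\end{itemize}
Let $d\ge2$ bound the size of a template and the number of ports of a type. A \emph{board} $\B$ is a nonempty finite collection of tiles, that is, copies of types. It has $|\B|$ tiles, and $n\B$ denotes $n$ copies of it.

A \emph{block} is a set of ports whose roles form a template, each role occurring once. A \emph{gluing} is a family of disjoint blocks. A link $\{p,q\}$ is \emph{closed} if another tile has a link $\{p',q'\}$ such that $p,p'$ share a block and $q,q'$ share a block. The \emph{defect} of a gluing is the number of ports in no block plus the number of links that are not closed, divided by the number of tiles. Let $\df(\B)$ be the infimum of the defect over all $n$ and all gluings of $n\B$.

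\begin{lemma}\label{lem:tiles}
From a subgroup test one can compute a tile system and a rational score in $[0,1]$ for each type, such that the average score $\val(\B)$ of a board has the following properties.
\begin{itemize}
\item[(a)] The value of every finite action equals $\val(\B)$ for some board with a gluing of defect zero.
\item[(b)] Every board satisfies $\val(\B)\le\val^*+|\mathsf F_r|\df(\B)$.
\end{itemize}
\end{lemma}

Give the roles positive rational weights such that
\begin{equation}\label{eq:generic}
\text{a multiset of roles has total weight $1$ if and only if it is a template.}
\end{equation}
To see that such weights exist, consider weights that are at least $1/(2d)$ and sum to one on each template. Only multisets of size at most $2d$ can have weight one. Each of these that is not a template excludes at most a proper affine subspace. A search therefore finds suitable weights. Write $\theta_p$ for the weight of the role of port $p$, and $\Theta=\mathrm{diag}(\theta_p)$.

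Let $\gamma>0$ be small and $0<\eta\le1/4$, both rational. For a tile $i$, define a random vector $w$ indexed by its ports. Its support is any given link with probability $\gamma$. It is $\{p\}$ with probability $\theta_p/d-\gamma\cdot\#\{\text{links containing }p\}$, and it is empty otherwise. The nonzero entries are independent uniform signs. Let $\nu_i$ be the law of $\eta w$.

Suppose that a board has $N$ tiles and that $X$ is a random vector of signs indexed by its ports. Let $X_i$ be the part of $X$ on tile $i$. Given $X$, draw independent \emph{samples} $Y_i$ with
\begin{equation}\label{eq:sample}
P(Y_i=y\mid X)=\nu_i(y)\bigl(1+\ip{y}{X_i}\bigr).
\end{equation}
Note that $|\ip y{X_i}|\le1/2$. Let $T$ contain each tile independently with probability $t$, and put
\[
D(t)=\E_T\, D\Bigl(P_{Y_T}\,\Big\|\prod_{i\in T}\nu_i\Bigr).
\]
Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi''(s)=1/(1-\min(s^2,1/4))$. For $|s|\le1/2$,
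\[
\phi(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)=\tfrac{s^2}2+\tfrac{s^4}{12}+\tfrac{s^6}{30}+\cdots .
\]
For a symmetric matrix $R$ indexed by ports, let $R_{ij}$ be its submatrix for tiles $i,j$. Define
\begin{align*}
\Psi(R)&=\sum_{i\ne j}\sum_{y,y'}\nu_i(y)\nu_j(y')\,\phi(\ip y{R_{ij}y'}),\\
\psi&=\frac1N\Bigl[\Bigl(\frac{\eta^4}2+\frac{\eta^8}{12}\Bigr)\frac1{d^2}\sum_p\theta_p(1-\theta_p)+\frac{\eta^8\gamma^2}2\,\#\{\text{links}\}\Bigr].
\end{align*}
Both $\psi$ and $\df$ take the same values on $\B$ and $n\B$.

\begin{lemma}\label{lem:matrix}
One can compute $\gamma$ from the weighted tile system so that the following hold for every board $\B$ with $N$ tiles. The implied constants depend only on that system.
\begin{itemize}
\item[(a)] Given a gluing of defect $\delta$, let $R_{pq}=1$ if $p=q$ or $p,q$ share a block, and $R_{pq}=0$ otherwise. Then $\Psi(R)\ge N(\psi-\delta)$.
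\item[(b)] Let $0\le\epsilon\le1$. If
\begin{equation}\label{eq:feasible}
0\preceq R\preceq(1+2\epsilon)\Theta^{-1},\qquad R_{pp}\le1\ \text{ for all }p,
\end{equation}
then
\[
\Psi(R)\le N\bigl(\psi-\tfrac12\eta^8\gamma^2\df(\B)+O(\eta^{12}+\epsilon)\bigr)+O(\tr(\mathrm{Id}-R)).
\]
\end{itemize}
\end{lemma}

Given a rational $0<\epsilon\le1$, fix a rational $a_0>0$ with $d^4a_0^2\le2^{-d-1}\epsilon$. Call $X$ \emph{$\Delta$-subgaussian} if
\begin{equation}\label{eq:subg}
\log\E e^{\ip aX}\le\Delta+\frac{1+\epsilon}2\sum_p\frac{a_p^2}{\theta_p}\qquad\text{whenever }\max_p|a_p|\le a_0 .
\end{equation}
Taking $a=0$ shows that $\Delta\ge0$. The next lemma is the main step of the converse. It assumes nothing else about the law of $X$.

\begin{lemma}\label{lem:sampling}
Let $X$ be $\Delta$-subgaussian and $0<t\le1/8$. With implied constants independent of $t$, $\Delta$, the board and the law of $X$:
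\begin{itemize}
\item[(a)] $D(t)=O(t^2N+t\Delta)$.
\item[(b)] If $\Delta\le t^{4/3}N$, there is a random matrix $R$ satisfying \eqref{eq:feasible} such that
\[
\E\tr(\mathrm{Id}-R)=O(t^{1/3}N),\qquad D(t)\le\frac{t^2}2\,\E\Psi(R)+O(t^{13/6}N).
\]
\end{itemize}
\end{lemma}

Finally, for an integer $k\ge2$ let
\[
\mathcal A=\{l\log(1+1/k):l\in\mathbb Z,\ |l|\le a_0k\}^k\subseteq[-a_0,a_0]^k .
\]
For a port $p$, $a\in\mathcal A$ and $x\in\{\pm1\}^k$, put
\[
g_{p,a}(x)=\rho_{p,a}\exp\Bigl(\ip ax-\frac{(1+\epsilon)|a|^2}{2\theta_p}\Bigr).
\]
The number $e^{\ip ax}$ is rational. We choose $\rho_{p,a}\in[1/2,1]$, depending only on $\theta_p$ and $|a|$, so that $g_{p,a}$ takes rational values. Note that $0<g_{p,a}\le3^k$.

\begin{lemma}\label{lem:mask}
One can compute a positive integer $A\le k^{O(1)}$ with the following property. Let $\mathcal P$ be a block or a single port, let $\sigma_p\in\{\pm1\}^k$ for $p\in\mathcal P$, and let $x$ be uniform on $\{\pm1\}^k$. There are jointly distributed masks $\xi_p\in\{\pm A\}^{\mathcal A}$, independent of $x$, such that
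\[
\E\prod_{p\in S}\bigl(g_{p,a_p}(\sigma_px)+\xi_p(a_p)\bigr)=0
\]
for every nonempty $S\subseteq\mathcal P$ and all $a_p\in\mathcal A$. Here $\sigma_px$ is the entrywise product.
\end{lemma}

\textbf{Informal sketch of the proof:}
The sender writes signs on the ports, and the receiver sees a sparse set of samples. The eavesdropper evaluates one of the functions $g_{p,a}$ at each port. Any particular sequence of evaluations is very unlikely, but perfect secrecy must hold for each of them. This forces \eqref{eq:subg} given the message. By Lemmas~\ref{lem:sampling} and \ref{lem:matrix}, the receiver's information is then bounded through pair correlations, and it is nearly maximal only if a good gluing exists.

Conversely, given a good gluing, the sender repeats random signs along its blocks. The masks cancel the eavesdropper's statistics exactly. They are only polynomially large in $k$, so they weaken the converse by $O(\log k)$, whereas the gap between the two cases is linear in $k$. Each port also carries a label which the receiver sees without noise. The labels let us prove the converse without assuming anything about the overall input distribution.

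\textbf{Formal proof:}

\textbf{Step 1: Choice of the parameters.}
Fix a tile system and a rational $0<\alpha\le1$. Choose the weights and $\gamma$ as above. Put
\[
\zeta=\eta^8\gamma^2\alpha/2,\qquad \beta=\zeta/8 .
\]
Choose $\eta$, and then $\epsilon$, so that the term $O(\eta^{12}+\epsilon)$ in Lemma~\ref{lem:matrix} is at most $\zeta/4$. We claim that a sufficiently small rational $t$ has the following two properties.

First, on every board with $\df\ge\alpha$, every $\Delta$-subgaussian $X$ satisfies
\begin{equation}\label{eq:upper}
D(t)\le\tfrac12Nt^2(\psi-\zeta/2)+\Delta .
\end{equation}
For $\Delta\le t^{4/3}N$, this follows from Lemmas~\ref{lem:sampling}(b) and \ref{lem:matrix}(b). For larger $\Delta$, both $D(t)$ and $Nt^2\zeta$ are $O(t^{2/3}\Delta)$ by Lemma~\ref{lem:sampling}(a), and $\psi\ge0$.

Second, take a gluing of defect less than $\beta$. Let $X$ assign one independent uniform sign to each block and to each remaining port. Then
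\begin{equation}\label{eq:lower}
D(t)\ge\tfrac12Nt^2(\psi-\zeta/4).
\end{equation}
To see this, put $\Phi_i(v)=\sum_y\nu_i(y)\phi(\ip yv)$. For any law of $X$, the chain rule and the symmetry of $\nu_i$ give
\begin{equation}\label{eq:deriv}
D'(u)=\sum_i\E\,\Phi_i\bigl(\E[X_i\mid T\setminus i,Y_{T\setminus i}]\bigr),
\end{equation}
where $T$ has density $u$. For the present $X$ we have $Y_j\sim\nu_j$ and $\E[X_i|Y_j]=R_{ij}Y_j$, with $R$ as in Lemma~\ref{lem:matrix}(a). Tile $i$ shares blocks with at most $d^2$ tiles. Each of these is the only one of them in $T$ with probability at least $u(1-d^2u)$. Jensen's inequality gives $D'(u)\ge u(1-d^2u)\Psi(R)$. Integrating proves \eqref{eq:lower} for small $t$.

All these parameters are computable, and none depends on the board.

\textbf{Step 2: Construction of the channel.}
Fix a board $\B$ with $P$ ports, and an integer $k\ge2$. An input symbol specifies, for each port $p$, a label $J_p\in[3^k]$, a string $x_p\in\{\pm1\}^k$ and a mask $\xi_p\in\{\pm A\}^{\mathcal A}$.

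Independently for each port, the channel draws a uniform query $(j,a)\in[3^k]\times\mathcal A$ and forms
\[
h_p(j,a)=2A+\one[J_p=j]\bigl(g_{p,a}(x_p)+\xi_p(a)\bigr).
\]
It then draws a bit that equals one with probability $h_p(j,a)/(4A+3^k)$. The eavesdropper's output $Z$ consists of all queries and bits.

The strings $x_p$ form a sign vector $X$ on $k\B$. Using independent randomness, the channel draws the set $T$ and the samples \eqref{eq:sample} on this board. The receiver's whole output is $(J,T,Y_T,Z)$. This channel is rational and degraded, and $W_Z$ is positive.

\textbf{Step 3: Achievability when $\df(\B)<\beta$.}
Take a gluing of some $n\B$ with defect less than $\beta$, and identify the $n$ copies with $n$ channel uses. Let $V=(J_p,\sigma_p)_p$ be uniform, where $\sigma_p\in\{\pm1\}^k$. Independently for each block and each remaining port, draw a uniform string $x$, set $x_p=\sigma_px$, and draw the masks of Lemma~\ref{lem:mask}.

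Fix $V$ and the queries. By Lemma~\ref{lem:mask}, $\E\prod_{p\in S}h_p=(2A)^{|S|}$ for every set $S$ of ports. The eavesdropper's bits are therefore independent, each with mean $2A/(4A+3^k)$. Thus $V$ is exactly independent of $Z^n$.

Averaged over $\sigma$, the vector $X$ is uniform and the samples have law $\prod_i\nu_i$. Given $\sigma$, it is the vector in \eqref{eq:lower} for $k$ copies of the gluing, up to fixed sign changes. These preserve each $\nu_i$, so $I(\sigma;T,Y_T)=D(t)$. The labels are independent of $(\sigma,T,Y_T)$. Theorem~\ref{thm:easy}(a) gives
\begin{equation}\label{eq:ach}
C_0\ge Pk\log3+\tfrac12k|\B|t^2(\psi-\zeta/4).
\end{equation}

\textbf{Step 4: Converse when $\df(\B)\ge\alpha$.}
Take any code of length $n$ with pointwise leakage $\Lambda$. Products below run over the $nP$ ports of $n\B$. Apply the definition of $\Lambda$ to the output with queries $(j_p,a_p)_p$ and all bits equal to one:
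\[
\E\Bigl[\prod_ph_p(j_p,a_p)\,\Big|\,M=m\Bigr]\le e^\Lambda\,\E\prod_ph_p(j_p,a_p).
\]
We have $\one[J_p=j]\,g_{p,a}(x_p)\le h_p(j,a)\le3A+3^k\one[J_p=j]$. Hence, whenever $P(J=j|m)>0$,
\[
\E\Bigl[\prod_pg_{p,a_p}(x_p)\,\Big|\,M=m,J=j\Bigr]\le\frac{e^\Lambda\tau(j)}{P(j|m)},\qquad
\tau(j)=\E\prod_p\bigl(3A+3^k\one[J_p=j_p]\bigr).
\]
Rounding a vector in $[-a_0,a_0]^k$ toward zero into $\mathcal A$ moves each coordinate by at most $2/k$. Together with $\rho_{p,a}$, this costs a factor of at most $2e^2<e^3$ per port. Given $(m,j)$, the sign vector on $nk\B$ is thus $\Delta(m,j)$-subgaussian, where
\[
\Delta(m,j)=\Lambda+\log\tau(j)-\log P(j|m)+3nP .
\]
By Jensen's inequality,
\[
\E\log\tau(J)+H(J)\le\log\sum_j\tau(j)=nP\log\bigl(3^k(3A+1)\bigr).
\]
It follows that
\[
I(M;J)+\E\Delta(M,J)\le\Lambda+nP\bigl(k\log3+\log(3A+1)+3\bigr).
\]
On the other hand, $I(M;T,Y_T|J)$ is at most the average of $D(t)$ over the conditional laws given $(m,j)$. By \eqref{eq:upper},
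\[
I(M;T,Y_T|J)\le\tfrac12nk|\B|t^2(\psi-\zeta/2)+\E\Delta(M,J).
\]
The queries are independent of $(M,J,T,Y_T)$, so $Z^n$ gives the receiver at most $nP\log2$ further information. When the three bounds are added, $\E\Delta$ cancels. Fano's inequality and $\Lambda=o(n)$ give
\begin{equation}\label{eq:conv}
\Cpw\le Pk\log3+\tfrac12k|\B|t^2(\psi-\zeta/2)+P\bigl(\log(3A+1)+4\bigr).
\end{equation}

\textbf{Step 5: Completing the reduction.}
Suppose that the algorithm in the theorem exists. We may take $L$ to be an integer. The right side of \eqref{eq:ach} exceeds that of \eqref{eq:conv} by $k|\B|t^2\zeta/8-O(P\log k)$. We can compute $k$ for which this is more than $2L+1$. Running the algorithm on the resulting channel gives a procedure that always halts, accepts $\B$ if $\df(\B)<\beta$, and rejects $\B$ if $\df(\B)\ge\alpha$.

Given a subgroup test and $0<\delta\le1$, take the system of Lemma~\ref{lem:tiles} and $\alpha=\delta/|\mathsf F_r|$. Run the procedure on all boards with $N_0$ tiles, for a large $N_0$. By Lemma~\ref{lem:tiles}(b), every accepted board has $\val(\B)\le\val^*+\delta$.

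Conversely, let $\B'$ be the board of a finite action. Some $\B$ with $N_0$ tiles has the same type frequencies up to $O(1/N_0)$, where the constant depends only on the system. We obtain $|\B'|\B$ from $N_0\B'$ by replacing a fraction $O(1/N_0)$ of the tiles. Delete the blocks that meet a replaced tile. Each replacement affects $O(1)$ ports and links, so $\df(\B)=O(1/N_0)$. For a computable $N_0$, independent of the action, $\B$ is therefore accepted and $\val(\B)\ge\val(\B')-\delta$.

The largest value of an accepted board approximates $\val^*$ within $\delta$. This contradicts \cite{bclv,bcv}. \qed

\begin{corollary}
Fix $L>0$. For rational degraded wiretap channels, no algorithm performs any of the following tasks:
\begin{itemize}
\item[(a)] approximating $C_s-C_0$ within $L$;
\item[(b)] finding $n$ such that $C^{(n)}\ge C_0-L$;
\item[(c)] listing rational upper bounds on $C_0$ whose infimum is at most $C_0+L$.
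\end{itemize}
\end{corollary}
\begin{proof}
Part (a) holds because $C_s$ is computable. The number $C^{(n)}$ is the maximum of an explicit continuous function over a compact semialgebraic set with rational coefficients. It is computable, since Tarski's algorithm decides which cubes of a fine grid meet that set. This proves (b). In (c), we could compute the upper bounds and the numbers $C^{(n)}$ in parallel until two of them are certified to be within $L+1$. This would approximate $C_0$.
\end{proof}

\begin{remark}
For $C_0$, the eavesdropper can be made arbitrarily weak. Keep her output with a small rational probability $\lambda>0$, and otherwise replace it by a uniform symbol. As in Theorem~\ref{thm:easy}(c), this leaves $C_0$ unchanged, while her channel capacity drops to at most $\lambda\log|\mathcal Z|$.
\end{remark}

\section{Conclusion}

For discrete memoryless wiretap channels with vanishing error probability, weak and strong secrecy share a single-letter capacity, whereas the capacities under perfect and pointwise secrecy are uncomputable. The alphabets in our reduction grow with the subgroup test, and the gap is additive. We do not know whether the result holds for alphabets of bounded size, or whether $C_0$ can be approximated within a constant factor.

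\appendix
\section{Tools for tile systems}

\subsection{Proof of Lemma~\ref{lem:tiles}}

\underline{The system:}
Use $|\mathsf F_{4r}|$ colors. A type is a map $\pi$ on $\mathsf F_{2r}$ of the form $\pi(u)=uc$, for some color $c$ and some action of the free group on the colors. Its score is the score of $\{w\in\mathsf F_r:\pi(w)=\pi(1)\}$. For $u\in\mathsf F_r$, define the \emph{view} $\pi^u$ on $\mathsf F_r$ by $\pi^u(w)=\pi(wu)$. For a given $\pi$, this view depends only on the color $\pi(u)$.

Each view $v$ gives a \emph{ball template}, with roles $(v,c)$ for $c$ in the image of $v$. Each triple $(e,v,v')$ with $e\in\mathcal E$ and $v(1)\ne v'(1)$ gives an edge template, with a tail role and a head role. The type $\pi$ has the following ports.
\begin{itemize}
\item For each distinct view $\pi^u$, it has a ball port with role $(\pi^u,\pi(1))$.
\item For each $e\in\mathcal E$ with $\pi(e)\ne\pi(1)$, it has two edge ports. One has direction $e$ and the tail role of $(e,\pi^1,\pi^e)$. The other has direction $e^{-1}$ and the head role of $(e,\pi^{e^{-1}},\pi^1)$.
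\end{itemize}
These ports belong to different templates. An edge port of direction $e\in\mathcal E\cup\mathcal E^{-1}$ and a ball port with view $v$ form a link if $\pi(e)$ is in the image of $v$.

\underline{Part (a):}
Given a finite action, choose greedily a coloring $\chi$ that is injective on every set $\mathsf F_{2r}x$. Give each point $x$ a tile of type $u\mapsto\chi(ux)$. This is a type: transport the partial permutations of $\mathsf F_{2r}x$ to the colors and extend them to permutations.

Glue the edge ports along the edges of the action. For each point $y$, glue the ball ports carrying the view from $y$ in the tiles $x\in\mathsf F_ry$. Every port then lies in a block. Consider a link at $x$ between direction $e$ and the view from $y$. Both $ex$ and $\mathsf F_ry$ lie in $\mathsf F_{2r}x$, so injectivity gives $ex\in\mathsf F_ry$. The tile $ex$ therefore has a link between direction $e^{-1}$ and the view from $y$, and this closes the given link. The scores agree with those of the action.

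\underline{Part (b):}
Take a gluing of $n\B$ with defect $\delta$, and let $\pi_i$ be the type of tile $i$. Let $e\in\mathcal E$ fix $i$ if $\pi_i(e)=\pi_i(1)$. In each glued edge block labeled $e$, let it send the tail tile to the head tile. This is a partial injection. Extend it to a permutation of the tiles.

Call a tile flawless if all its ports are in blocks and all its links are closed. For all but a fraction $|\mathsf F_r|\delta$ of the tiles $i$, every tile in $\mathsf F_ri$ is flawless. Fix such an $i$. At a flawless tile $j$ we have $\pi^1_{ej}=\pi_j^e$ for every direction $e$. Induction on length gives
\[
\pi_{wi}(1)=\pi_i(w)\qquad(w\in\mathsf F_r).
\]
In particular, $wi=i$ implies $\pi_i(w)=\pi_i(1)$.

For the reverse implication, let $b$ be the block of the ball port of $i$ with view $v=\pi_i^1$. We show by induction that each tile $wi$, $w\in\mathsf F_r$, has a port in $b$. Suppose that $j=wi$ has one, that $ew$ is a reduced word in $\mathsf F_r$, and that $ej\ne j$. Then $\pi_j(e)=v(ew)$, so this port forms a link with the port of direction $e$. The link is closed, so $ej$ has a port in $b$.

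The port of $wi$ in $b$ has role $(v,\pi_i(w))$. A role occurs only once in $b$, so $\pi_i(w)=\pi_i(1)$ implies $wi=i$. Thus $i$ has the same score as a point and as a tile. Hence $\val^*\ge\val(\B)-|\mathsf F_r|\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

Let $Q_l=\sum_{i\ne j}\E\ip w{R_{ij}w'}^l$, where $w,w'$ are the independent unscaled vectors of tiles $i,j$. All matrices in the lemma have entries in $[-1,1]$ and operator norm $O(1)$. Hence
\begin{equation}\label{eq:taylor}
0\le\Psi(R)-\frac{\eta^4}2Q_2-\frac{\eta^8}{12}Q_4\le O(\eta^{12}N).
\end{equation}
We have $\E w_p^2=\E w_p^4=\theta_p/d$. For $p\ne q$, the moment $\E w_p^2w_q^2$ is $\gamma$ on links and zero otherwise. Moments containing an odd power vanish. Write $p\not\sim q$ when $p,q$ lie in different tiles. Expanding,
\begin{align}
Q_2&=d^{-2}\sum_{p\not\sim q}\theta_p\theta_qR_{pq}^2,\nonumber\\
Q_4&=d^{-2}\sum_{p\not\sim q}\theta_p\theta_qR_{pq}^4+\frac{12\gamma}d\sum_{\{p,q\}}\sum_{s\not\sim p}\theta_sR_{ps}^2R_{qs}^2\nonumber\\
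&\quad+6\gamma^2\sum_{\{p,q\}}\sum_{(p',q')}\bigl(R_{pp'}^2R_{qq'}^2+2R_{pp'}R_{qp'}R_{pq'}R_{qq'}\bigr).\label{eq:q4}
\end{align}
Here $\{p,q\}$ runs over links, and $(p',q')$ over ordered pairs that form a link in another tile.

\underline{Part (a):}
All terms are nonnegative. A port $p$ in a block contributes $d^{-2}\theta_p(1-\theta_p)$ to $Q_2$ and to the first sum in $Q_4$. A closed link contributes at least $6\gamma^2$ to the last sum. The claim follows from \eqref{eq:taylor}.

\underline{Part (b):}
Dividing $R$ by $1+2\epsilon$ changes $\Psi(R)$ and $\tr R$ by $O(\epsilon N)$. We may therefore assume $0\preceq R\preceq\Theta^{-1}$. Then $R\Theta R\preceq R$, so $\sum_q\theta_qR_{pq}^2\le1$ for each $p$. Put
\[
\delta_p=1-\sum_q\theta_qR_{pq}^4=\Bigl(1-\sum_q\theta_qR_{pq}^2\Bigr)+\sum_q\theta_qR_{pq}^2(1-R_{pq}^2).
\]
Both terms on the right are nonnegative. Let $\Xi=d^{-2}\sum_p\theta_p(1-\theta_p)+4\tr(\mathrm{Id}-R)$. Removing the diagonal terms shows that $Q_2\le\Xi$, and that the first term of \eqref{eq:q4} is at most $\Xi-d^{-2}\sum_p\theta_p\delta_p$.

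We now extract a gluing. By \eqref{eq:generic}, we can compute $0<\kappa\le\min\theta/1600$ such that every multiset with weight within $2\kappa$ of one is a template. Call $p$ \emph{good} if $\delta_p\le\kappa$, and let $\mathcal N(p)=\{q:R_{pq}^2>1/2\}$. The formula for $\delta_p$ gives
\begin{equation}\label{eq:row}
\sum_{q\notin\mathcal N(p)}\theta_qR_{pq}^2+\sum_{q\in\mathcal N(p)}\theta_q(1-R_{pq}^2)\le2\delta_p,\qquad
\Bigl|1-\sum_{q\in\mathcal N(p)}\theta_q\Bigr|\le2\delta_p .
\end{equation}
For good $p$, the set $\mathcal N(p)$ is therefore a block, and $R_{pq}^2\ge1-1/800$ on it. Since $R_{pp}\ge R_{pq}^2$, it contains $p$.

Write $R$ as the Gram matrix of vectors $v_p$ of length at most one. For good $p$ and $q\in\mathcal N(p)$, the vector $v_q$ is within $1/20$ of $\pm v_p$. Suppose that the blocks of two good ports $p,p'$ meet. Then every $v_q$ with $q\in\mathcal N(p')$ is within $3/20$ of $\pm v_p$, so $q\in\mathcal N(p)$. By symmetry the blocks coincide. The blocks of good ports thus form a gluing. It omits at most $\sum_p\delta_p/\kappa$ ports.

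For every link $\{p,q\}$, we claim that
\[
\sum_sR_{ps}^2R_{qs}^2=O(\delta_p+\delta_q),\qquad
\sum_{(p',q')}R_{pp'}^2R_{qq'}^2\le\one[\{p,q\}\text{ is closed}]+O(\delta_p+\delta_q).
\]
Both sums are $O(1)$, which settles the case where $p$ or $q$ is not good. If both are good, their blocks have different templates and are disjoint. The first estimate then follows from \eqref{eq:row}. In the second sum, terms with $p'\notin\mathcal N(p)$ or $q'\notin\mathcal N(q)$ total $O(\delta_p+\delta_q)$. At most one other term occurs, because an edge block has two ports and a tile meets a block at most once. It occurs only if the link is closed.

The mixed products in \eqref{eq:q4} are at most $R_{pp'}^2R_{qp'}^2+R_{pq'}^2R_{qq'}^2$, so the first estimate controls them too. With a constant independent of $\gamma\le1$,
\[
Q_4\le\Xi+6\gamma^2\#\{\text{closed links}\}-\bigl(d^{-2}\min\theta-O(\gamma)\bigr)\sum_p\delta_p .
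\]
Choose $\gamma$ so small that the laws $\nu_i$ are defined and the last coefficient is at least $6\gamma^2/\kappa$. Then
\[
Q_4\le\Xi+6\gamma^2\bigl(\#\{\text{links}\}-N\df(\B)\bigr),
\]
and \eqref{eq:taylor} completes the proof. \qed

\section{Tools for sparse sampling}

This appendix proves Lemma~\ref{lem:sampling}.

\subsection{Consequences of the subgaussian bound}

Clipping the coordinates of $a$ in \eqref{eq:subg} shows that, for every real vector $a$,
\begin{equation}\label{eq:all}
\log\E e^{\ip aX}\le\Delta+\sum_pa_p^2\Bigl(\frac{1+\epsilon}{2\theta_p}+\frac{\one[|a_p|>a_0]}{a_0}\Bigr).
\end{equation}
We use the variational inequality $\E_QF\le D(Q\|P)+\log\E_Pe^F$ with $Q=P_{X|U}$ and $P=P_X$. Taking $F=\ip aX$, with $a$ a small constant multiple of $\E[X|U]$, gives for every random variable $U$
\begin{equation}\label{eq:mean}
\|\E[X|U]\|^2=O(I(U;X)+\Delta).
\end{equation}
We also need a bound with a sharp constant. For every orthogonal projection $\Pi$ determined by $U$,
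\begin{equation}\label{eq:proj}
\E\bigl[\,|\Pi\Theta^{1/2}X|^2-(1+2\epsilon)\rank\Pi\,\bigr]\le O(I(U;X)+\Delta).
\end{equation}
To prove this, we use Ball's form of the Brascamp--Lieb inequality \cite{ball}. Suppose that unit vectors $u_p$ and numbers $c_p>0$ satisfy $\sum_pc_pu_pu_p^{\mathsf T}=\Pi$. Let $G$ be a standard Gaussian vector and $G_0$ a standard Gaussian scalar. Then
\[
\E\prod_pF(\ip{u_p}G)^{c_p}\le(\E F(G_0))^{\rank\Pi}\qquad\text{for all }F\ge0 .
\]
For a fixed $\Pi$, take $c_p=\Pi_{pp}$, and let $u_p$ be the normalized $p$th column of $\Pi$, omitting zero columns. Take
\[
F(s)=\exp\Bigl(\lambda s^2\Bigl(\frac{1+\epsilon}2+\frac{\one[\sqrt\lambda|s|>a_0]}{a_0}\Bigr)\Bigr).
\]
As $\lambda\to0$, we have $\E F(G_0)=1+\lambda(1+\epsilon)/2+O(\lambda^2)$. Fix $\lambda>0$ with $\E F(G_0)\le e^{\lambda(1+2\epsilon)/2}$. Apply \eqref{eq:all} to $a=\sqrt\lambda\,\Theta^{1/2}\Pi G$, whose coordinates are $\sqrt{\lambda\theta_pc_p}\ip{u_p}G$, and average over $G$. Since $\theta_p,c_p\le1$,
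\[
\E\exp\bigl(\tfrac\lambda2|\Pi\Theta^{1/2}X|^2\bigr)\le e^\Delta\,\E\prod_pF(\ip{u_p}G)^{c_p}\le\exp\bigl(\Delta+\tfrac\lambda2(1+2\epsilon)\rank\Pi\bigr).
\]
The variational inequality, applied for each value of $U$, gives \eqref{eq:proj}.

Next, suppose that $U-X-Y$ is a Markov chain and that $(U,X,Y)$ is independent of $T$. Let $D_U(u)$ be the average of $D(u)$ over the conditional laws of $X$ given $U$. By \eqref{eq:deriv},
\begin{equation}\label{eq:deriv2}
(1-u)D_U'(u)=\E\sum_{i\notin T}\Phi_i\bigl(\E[X_i|U,T,Y_T]\bigr).
\end{equation}
We have $\Phi_i(v)=O(|v|^2)$ and $I(U,T,Y_T;X)\le I(U;X)+O(uN)$. By \eqref{eq:mean}, for $u\le1/2$,
\begin{equation}\label{eq:crude}
D_U(u)=O\bigl(u(uN+I(U;X)+\Delta)\bigr).
\end{equation}
Taking $U$ constant proves part (a).

\subsection{Proof of part (b)}

We compare the conditional mean of $X$ with a linear function of the samples. Its coefficients come from revealing further random tiles, a device related to the one in \cite{montanari}.

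Fix $0<u\le t$, and put $t_1=t^{2/3}$ and $t_2=t^{1/3}$. Give the tiles independent uniform marks in $[0,1]$. Let $T\subseteq T_1\subseteq T_2$ be the sets of tiles with marks at most $u,t_1,t_2$. Put $U_l=(T_l,X_{T_l})$, so that $I(U_l;X)=O(t_lN)$. Define
\[
m=\E[X|T,Y_T],\qquad \bar m=\E[X|U_2].
\]
Let $f$ be the vector whose part on tile $i$ is $\one[i\notin T]\nabla\Phi_i(m_i)$. By \eqref{eq:mean},
\[
\|f\|^2=O(tN),\qquad\|\bar m\|^2=O(t^{1/3}N).
\]

\textbf{Step 1: The matrix $R$.}
Let $\Gamma=\mathrm{Cov}(X|U_2)$ and $\Sigma=\E[\Gamma|U_1]$. Define $R$ by requiring that $\Theta^{1/2}R\Theta^{1/2}$ be obtained from $\Theta^{1/2}\Sigma\Theta^{1/2}$ by lowering all eigenvalues above $1+2\epsilon$ to $1+2\epsilon$. Then $R\preceq\Sigma$, and $R$ satisfies \eqref{eq:feasible}. It is determined by $U_1$ and does not depend on $u$. Its rows and columns vanish on the tiles of $T_1$.

Apply \eqref{eq:proj} with $U=U_1$ and the projection onto the eigenspaces that were changed. This gives $\E\tr(\Sigma-R)=O(t_1N)$. Since $\E\tr(\mathrm{Id}-\Sigma)=\|\bar m\|^2$, we obtain $\E\tr(\mathrm{Id}-R)=O(t^{1/3}N)$.

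Given $U_1$, each tile outside $T_1$ belongs to $T_2$ independently with probability $q=(t_2-t_1)/(1-t_1)\ge t_2/2$. The estimator
\[
\sum_{i\in T_1}\ip{v_i}{X_i}+q^{-1}\sum_{i\in T_2\setminus T_1}\ip{v_i}{X_i}
\]
of $\ip vX$ has conditional mean square error at most $d|v|^2/q$. As $\Gamma=\mathrm{Cov}(X|U_1,U_2)$, it follows that $\Sigma\preceq(d/q)\mathrm{Id}$. Therefore
\begin{equation}\label{eq:frob}
\E\tr\bigl((\Sigma-R)^2\bigr)=O(t_1N/t_2)=O(t^{1/3}N).
\end{equation}

\textbf{Step 2: Expansion in the sampled sets.}
For fixed $(X,Y)$, expand the vector-valued functions $f$ and $\bar m$ as
\[
f=\sum_Sf_S\prod_{j\in S}(\one[j\in T]-u),\qquad \bar m=\sum_S\bar m_S\prod_{j\in S}(\one[j\in T_2]-t_2),
\]
where $S$ runs over sets of tiles. Let $\partial_j$ denote the value with $j$ included in the set minus the value with $j$ excluded. The two indicators of a tile have covariance $u(1-t_2)$ and correlation at most $\sqrt{u/t_2}\le t^{1/3}$. Put $c_l=(u(1-t_2))^l\sum_{|S|=l}\E\ip{f_S}{\bar m_S}$. Then
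\[
\E\ip fX=\E\ip f{\bar m}=\sum_lc_l,\qquad u(1-t_2)\sum_j\E\ip{\partial_jf}{\partial_j\bar m}=\sum_llc_l .
\]
By Cauchy--Schwarz, $|c_l|\le t^{l/3}\|f\|\|\bar m\|$. Hence $\sum_{l\ge2}l|c_l|=O(t^{4/3}N)$.

To bound $c_0$, take a set $T'$ of density $u$, independent of everything so far, and let $U'=(T',Y_{T'})$. Draw $X'$ from $P_{X|U_2}$ with fresh randomness. Then $X'$ has the law of $X$, and $c_0=\E\ip{f(U')}{X'}$. By \eqref{eq:crude},
\[
I(U';X')\le I(U';U_2)\le D_{U_2}(u)=O(t^{4/3}N).
\]
Thus \eqref{eq:mean} gives $|c_0|\le\|f\|\,\|\E[X'|U']\|=O(t^{7/6}N)$.

Let $b_j=\E[\partial_jf\mid T_1,X,Y]$. The sets $T$ and $T_2$ are independent given $T_1$, so we have proved
\begin{equation}\label{eq:first}
\E\ip fX=u(1-t_2)\sum_j\E\ip{b_j}{\partial_j\bar m}+O(t^{7/6}N).
\end{equation}
Explicitly, $b_j=\sum_{S\ni j}f_S\prod_{i\in S\setminus j}\frac u{t_1}(\one[i\in T_1]-t_1)$. Orthogonality gives
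\[
\sum_j\|f_{\{j\}}\|^2\le\frac{\|f\|^2}{u(1-u)},\qquad
\sum_j\|b_j-f_{\{j\}}\|^2\le\frac{\|f\|^2}{u(1-u)}\max_{l\ge2}\,l\Bigl(\frac u{t_1}\Bigr)^{l-1}.
\]
Consequently
\begin{equation}\label{eq:b}
u^2\sum_j\|b_j\|^2=O(t^2N),\qquad u^2\sum_j\|b_j-f_{\{j\}}\|^2=O(t^{7/3}N).
\end{equation}

\textbf{Step 3: Passing to covariances.}
The vector $b_j$ is a function of $T_1\setminus j$, $Y_{T_1\setminus j}$ and $Y_j$. Write $b_j(y)$ for its value when $Y_j=y$. The density in \eqref{eq:sample} is at least $1/2$, so $\E\sum_y\nu_j(y)|b_j(y)|^2\le2\|b_j\|^2$.

Condition on the marks and on the signs and samples in $T_2\cup\{j\}$. This gives
\[
\E\ip{b_j}{\partial_j\bar m}=\E\ip{b_j}{X-\bar m(T_2\setminus j)}.
\]
The last inner product does not depend on the mark of $j$. Hence
\[
(1-t_2)\E\ip{b_j}{\partial_j\bar m}=\E\bigl[\one[j\notin T_2]\ip{b_j(Y_j)}{X-\bar m}\bigr]=\E\sum_y\nu_j(y)\ip{b_j(y)}{\Gamma_{\cdot j}y},
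\]
where $\Gamma_{\cdot j}$ consists of the columns of tile $j$. For the last equality, average over $Y_j$ using \eqref{eq:sample}, and then over $X$ given $U_2$. Note that $\Gamma_{\cdot j}=0$ for $j\in T_2$.

Conditioning on $(U_1,Y_{T_1})$ replaces $\Gamma$ by $\Sigma$. By \eqref{eq:frob}, \eqref{eq:b} and Cauchy--Schwarz, replacing $\Sigma$ by $R$ changes \eqref{eq:first} by $O(t^{7/6}N)$.

For $j\notin T_1$, the law of $Y_j$ given $(U_1,Y_{T_1})$ is $\nu_j(y)(1+\ip y{\E[X_j|U_1]})$. For $j\in T_1$, we have $R_{\cdot j}=0$. Also $|R_{\cdot j}y|=O(1)$. Replacing the average over $\nu_j$ by evaluation at $Y_j$ therefore costs
\[
O\Bigl(u\Bigl(\sum_j\|b_j\|^2\Bigr)^{1/2}\|\E[X|U_1]\|\Bigr)=O(t^{4/3}N).
\]
Finally, \eqref{eq:b} lets us replace $b_j$ by $f_{\{j\}}$. We conclude that
\begin{equation}\label{eq:second}
\E\ip fX=u\sum_j\E\ip{f_{\{j\}}}{R_{\cdot j}Y_j}+O(t^{7/6}N).
\end{equation}

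\textbf{Step 4: The linear statistic.}
Neither side of \eqref{eq:second} depends on how $T$ is coupled to $T_1$. From now on, take $T$ independent of $(T_1,X,Y)$, and put
\[
\ell=\sum_j(\one[j\in T]-u)R_{\cdot j}Y_j .
\]
Then $\E\ip f\ell$ is $1-u$ times the main term of \eqref{eq:second}, and that term is $O(tN)$. Since $\E\ip fm=\E\ip fX$, we get $\E\ip f{m-\ell}=O(t^{7/6}N)$. By convexity, $\Phi_i(m_i)\le\Phi_i(\ell_i)+\ip{\nabla\Phi_i(m_i)}{m_i-\ell_i}$. Now \eqref{eq:deriv2} yields
\begin{equation}\label{eq:third}
D'(u)\le\sum_i\E[\Phi_i(\ell_i)\mid i\notin T]+O(t^{7/6}N).
\end{equation}

Fix $R$, $Y$, a tile $i\notin T$ and a point $y$ in the support of $\nu_i$. Put $s_j=\ip y{R_{ij}Y_j}$, so that $\sum_js_j^2=O(1)$. Then
\[
\ip y{\ell_i}=-us_i+\sum_{j\ne i}(\one[j\in T]-u)s_j .
\]
Since $\phi''$ is Lipschitz,
\[
\phi(v+z)-\phi(v)-\phi'(v)z-\phi(z)=O(|v|z^2).
\]
Add the independent centered summands one at a time. Each partial sum has mean absolute value $O(\sqrt u)$, and $\E_T\,\phi((\one[j\in T]-u)s_j)=u\phi(s_j)+O(u^2s_j^2)$. Hence
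\[
\E_T\bigl[\phi(\ip y{\ell_i})\mid i\notin T\bigr]=u\sum_{j\ne i}\phi(s_j)+O(u^{3/2}).
\]
Now average over $Y_j$ given $U_1$. The linear part of its density contributes nothing, because $\phi$ is even and $\nu_j$ is symmetric. Thus \eqref{eq:third} becomes
\[
D'(u)\le u\,\E\Psi(R)+O(t^{7/6}N).
\]
Integrating over $0<u\le t$ proves part (b). \qed

\section{Tools for exact masking}

This appendix proves Lemma~\ref{lem:mask}. Since $g_{p,a}(\sigma x)=g_{p,\sigma a}(x)$, we may assume that every $\sigma_p$ is the all-one vector.

For a function $F$ on $\mathcal A^S$, let $\|F\|_\wedge$ be the least value of $\sum_l|\lambda_l|$ over all decompositions
\begin{equation}\label{eq:dec}
F(a)=\sum_l\lambda_l\prod_{p\in S}F_{l,p}(a_p),\qquad F_{l,p}:\mathcal A\to\{\pm1\}.
\end{equation}
This is the projective tensor norm familiar from Grothendieck's theorem \cite{pisier}. It is submultiplicative under pointwise products, and $\|\prod_pF_p(a_p)\|_\wedge\le\prod_p\max|F_p|$.

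\subsection{The moments have polynomial norm}

Let $K_S(a)=\E\prod_{p\in S}g_{p,a_p}(x)$. Thus
\[
K_S(a)=\prod_{b=1}^k\cosh\Bigl(\sum_{p\in S}a_{pb}\Bigr)\prod_{p\in S}\rho_{p,a_p}e^{-(1+\epsilon)|a_p|^2/(2\theta_p)}.
\]
We show that $\|K_S\|_\wedge\le k^{O(1)}$. For scalars $|z_p|\le a_0$, group the Taylor monomials by the variables that they contain:
\[
\log\cosh\sum_{p\in S}z_p=\sum_p\log\cosh z_p+\sum_{p<q}z_pz_q+\sum_{S'\subseteq S,\ |S'|\ge2}H_{S'}(z).
\]
Each monomial of $H_{S'}$ has degree at least four and contains exactly the variables in $S'$. Since $da_0\le1$, the series converges absolutely. The sum of the absolute values of these monomials at $z=(a_0,\dots,a_0)$ is at most
\begin{equation}\label{eq:tail}
-\log\cos(da_0)-(da_0)^2/2\le(da_0)^4 .
\end{equation}

Put $M(a)=\exp(2^{-d-1}\epsilon|a|^2)$. We have $\log\cosh z\le z^2/2$ and $1/\theta_p\ge1+\sum_{q\in S\setminus p}\theta_q/\theta_p$. It follows that $K_S$ is a product of functions of a single $a_p$ bounded by one, and of the factors
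\[
\exp\Bigl(-\frac{\theta_p\theta_q}2\Bigl|\frac{a_p}{\theta_p}-\frac{a_q}{\theta_q}\Bigr|^2\Bigr)\quad(p<q),\qquad
\frac{\exp\sum_bH_{S'}((a_{pb})_p)}{\prod_{p\in S'}M(a_p)}\quad(|S'|\ge2).
\]
A factor of the first kind has norm at most two. Indeed, $e^{-|v-v'|^2/2}=\E\cos(\ip Gv-\ip G{v'})$ for a standard Gaussian $G$, and the cosine of a difference is a sum of two products.

For a factor of the second kind, expand its numerator in an absolutely convergent series
\[
\sum_\omega c(\omega)\prod_{p\in S'}v_p(\omega),\qquad v_p(\omega)=\prod_b(a_{pb}/a_0)^{\omega_{pb}}\in[-1,1],
\]
where $\omega$ runs over multi-indices and $\sum_\omega|c(\omega)|<\infty$. Every monomial of $H_{S'}$ contains $z_p$. Replacing all coefficients by their absolute values and using \eqref{eq:tail} therefore gives
\[
\sum_\omega|c(\omega)|v_p(\omega)^2\le\exp\bigl((da_0)^4|a_p|^2/a_0^2\bigr)\le M(a_p).
\]
For each $\omega$, take an independent Poisson number of points with mean $|c(\omega)|$. Independently for each point, draw signs $(s_p)_{p\in S'}$ uniformly subject to $\prod_ps_p=\operatorname{sgn}c(\omega)$. Put
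\[
U_p(a_p)=M(a_p)^{-1}\sum_{\text{points}}s_pv_p(\omega).
\]
The product of a nonempty proper subset of the signs of a point has mean zero. Hence $\E\prod_{p\in S'}U_p(a_p)$ is exactly the factor in question. Moreover,
\[
\E e^{\pm U_p(a_p)}=\exp\sum_\omega|c(\omega)|\Bigl(\cosh\frac{v_p(\omega)}{M(a_p)}-1\Bigr)\le e .
\]
Thus $P(\max_{a}|U_p(a)|>y)\le2|\mathcal A|e^{1-y}$, where $|\mathcal A|\le(2k+1)^k$. By H\"older's inequality, the factor has norm at most $\E\prod_p\max|U_p|=O((k\log k)^d)$. There are $O(1)$ factors, so $\|K_S\|_\wedge\le k^{O(1)}$.

\subsection{Construction of the masks}

Define functions $F_S$ recursively by
\[
F_\emptyset=1,\qquad F_S=-\sum_{\emptyset\ne S'\subseteq S}K_{S'}F_{S\setminus S'} .
\]
Their norms are at most $k^{O(1)}$. From these bounds, compute a positive integer $A\le k^{O(1)}$ with $A\ge2^d\|F_S\|_\wedge$ for all templates and all $S$. For each nonempty $S\subseteq\mathcal P$, take an optimal decomposition \eqref{eq:dec} of $F_S$, with coefficients $\lambda_{S,l}$ and factors $F_{S,l,p}$.

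Select the pair $(S,l)$ with probability $|\lambda_{S,l}|A^{-|S|}$. These probabilities sum to at most one; with the remaining probability, select $S=\emptyset$. For $p\in S$, set $\xi_p=As_pF_{S,l,p}$, where the signs $s_p$ are uniform subject to their product being $\operatorname{sgn}\lambda_{S,l}$. For $p\notin S$, let $\xi_p$ be the constant $A$ times an independent uniform sign.

For nonempty $S'$, only selections with $S=S'$ contribute to $\E\prod_{p\in S'}\xi_p(a_p)$. This moment therefore equals $F_{S'}(a)$. Since the masks are independent of $x$, for every nonempty $S$ we have
\[
\E\prod_{p\in S}\bigl(g_{p,a_p}(x)+\xi_p(a_p)\bigr)=\sum_{S'\subseteq S}K_{S'}(a)F_{S\setminus S'}(a)=0 .
\]
This proves Lemma~\ref{lem:mask}. \qed

\end{document}
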